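# Linear Speedup for Asynchronous Sequential Inertial Iterations with a Deterministic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solving a large linear system by successive projections on many processing nodes forces the nodes to work with out-of-date iterates. The Asynchronous Sequential Inertial (ASI) algorithm of Heaton and Censor tolerates any delays bounded by $\tau$, but only with step sizes of order $1/\tau$, which cancels the gain from the additional nodes. We prove that this loss can be removed by the choice of control. Every matrix with $m$ normalized rows and stable rank $s$ has a periodic control, of period $O(m)$, with the following property. For unit step size and every delay sequence bounded by $cs/\log^{10}(2s)$, the iterates converge at the rate of the sequential randomized Kaczmarz method, up to an absolute constant in the exponent. For larger delays, the same control permits step sizes of order $s/\tau$, again up to a logarithmic factor that disappears when $\tau\ge s\log^2(2s)$. The delays may be chosen with full knowledge of the matrix and the control, and the system may be inconsistent. Examples show that the stable rank is the correct threshold. Applications are given to Gauss–Seidel iterations and to ART3.

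## 1 Introduction

In this paper, we study how many processing nodes can usefully share the work of a sequential projection method. We consider Kaczmarz's method for linear systems, known in image reconstruction as the Algebraic Reconstruction Technique (ART). Its steps are cheap, but each one depends on its predecessor. When $w$ nodes of comparable speed compute steps simultaneously, each step is based on an iterate that is $O(w)$ updates old. The method has *linear speedup* if the number of updates needed for a given accuracy is, up to a constant factor, unaffected by these delays.

Throughout, the matrix has $m$ rows of unit length and extreme nonzero singular values $\sigma_{\max}$ and $\sigma_{\min}$. We write

$$
s:=\frac{m}{\sigma_{\max}^2},\qquad \mu:=\frac{\sigma_{\min}^2}{m}.
$$

The number $s$ is the *stable rank*. It lies between $1$ and the rank, and $s\mu\le1$. The sequential randomized Kaczmarz method reduces the expected squared error by the factor $1-\mu$ per step [21].

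**Related Works.** Asynchronous relaxation goes back to Chazan and Miranker [4], and asynchronous projection methods were analyzed by Elsner, Koltracht, and Neumann [6]. Heaton and Censor [8] introduced the ASI algorithm. They proved its convergence for every almost cyclic control and all delays bounded by $\tau$, provided the step sizes stay away from $0$ and $1/(2\tau+1)$ and lie between them. Deterministic results for coordinate descent have step sizes of the same order [23]. The experiments in [8] display substantial speedup with steps larger than this theory permits.

The published guarantees of linear speedup known to us rely on random sampling. Liu, Wright, and Sridhar [13] obtained it for a randomized Kaczmarz variant with delays up to order $s$. Related results appear in [1, 3, 20]. These bounds hold in expectation, and they treat the sampled index as independent of the delayed iterate. Cheung, Cole, and Tao [5] removed such assumptions for stochastic coordinate descent and also allowed inconsistent reads. In our notation, their range of delays has order $\sqrt m/\max_i\|Aa_i\|$, which is at most $\min\{s,\sqrt m\}$.

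The order of the rows matters even without delays [10]. Needell and Tropp [17] used matrix paving to form well-conditioned blocks. Oswald and Zhou [19], with an argument of Kashin, used the solution of the Kadison–Singer problem [15] to obtain an ordering with contraction factor $1-c\sigma_{\min}^2/\sigma_{\max}^2$ per sweep. Sun and Ye [22] gave a system on which the unrelaxed cyclic method is slower than the randomized one by a factor of order $m^2$, for every ordering. A period must therefore be allowed to repeat rows.

**Advantages of a Deterministic Control.** In a real system, the time needed to process a row depends on that row, so delays and indices are not independent. A guarantee that holds for every delay sequence needs no model of this dependence. Also, a control determined by the matrix alone can be stored and reused for all right-hand sides, as when one scanner produces many images.

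**Our Contribution.** Theorem 1 provides, for every matrix, a single periodic control that uses each row a bounded number of times per period. For consistent systems it gives

$$
\|x^k-x^*\|\le Ce^{-c\lambda\mu k}\|x^0-x^*\|
$$

for all delays bounded by $\tau$, where $c$ and $C$ are absolute constants. The step size may be taken as

$$
\lambda=1\ \text{ if }\ \tau\le \frac{cs}{\log^{10}(2s)},\qquad\qquad \lambda=\frac{cs}{\tau}\ \text{ if }\ \tau\ge s\log^2(2s),
$$

and a single condition covers the intermediate range. Thus linear speedup, in nearly the full range of [13], needs neither randomness nor independence. Compared with [8], the admissible step size grows by a factor of up to $s$.

The construction must make nearby rows of the control almost orthogonal, on every scale, while keeping the randomized rate. Its only deep ingredient is the theorem of Marcus, Spielman, and Srivastava [15]. We borrow iterated halving from [18], selectors from [2], and the recursive treatment of triangular truncation from [19]. The proof is an existence proof with very large constants, and we do not claim a practical ordering.

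**Outline.** Section 2 fixes the notation for asynchrony, and Section 3 describes the algorithm. Section 4 contains the analysis, which leads to Theorem 1. Section 5 treats other row-action methods, and Section 6 gives examples that limit possible improvements. Concluding remarks are in Section 7.

## 2 Linear Systems in an Asynchronous Framework

Let $A\in\mathbb R^{m\times n}$ have unit rows $a_1,\dots,a_m$, let $b\in\mathbb R^m$, and put $[m]:=\{1,\dots,m\}$. Given $x^0$, we denote by $x^*$ the least-squares solution of $Ax=b$ nearest to $x^0$. All errors below lie in the row space of $A$. We restrict attention to that space and so assume that $A^TA$ is invertible.

Norms are Euclidean or spectral, and $\|x\|_M^2:=x^TMx$. The principal submatrix of $M$ on an index set $J$ is $M_J$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

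**Definition 1.** A *control* is a sequence $\{i_k\}_{k\ge0}$ in $[m]$. It is *almost cyclic* if, for some $M$, any $M$ consecutive terms include all of $[m]$. Its *Gram matrix* is $G_{kj}:=\langle a_{i_k},a_{i_j}\rangle$. A *window* is a finite interval of indices.

Job $k$ treats the row $i_k$. We denote by $D_k\subseteq\{0,\dots,k-1\}$ the set of earlier jobs whose updates are missing from the vector that job $k$ reads.

**Definition 2.** The delays are *bounded by* $\tau$ if there are integers $d_k\in[0,\tau]$ such that one of the following holds.

1. $D_k=\{j\ge0: k-d_k\le j<k\}$ for all $k$.
2. $D_k=\{j\ge0: j<k\le j+d_j\}$ for all $k$.

The *delay matrix* $E$ has $E_{kj}:=G_{kj}$ for $j\in D_k$ and $E_{kj}:=0$ otherwise.

In the first case, the control prescribes the order in which updates are applied. This is the formal model of [8]. In the second case, it prescribes the order in which a master node dispatches jobs, and $d_j$ further jobs are dispatched before job $j$ returns. This is the implementation in [8]. For example, three nodes that take turns give $D_k=\{k-2,k-1\}$ for $k\ge2$ in either description.

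We use the following result.

**Fact** ([15, Theorem 1.4]). *Let $v_1,\dots,v_N$ be independent random vectors with finite support, with $\sum_j\mathbb E\,v_jv_j^T=I$ and $\mathbb E\|v_j\|^2\le\delta$ for all $j$. Then $\|\sum_jv_jv_j^T\|\le(1+\sqrt\delta)^2$ with positive probability.*

Suppose instead that $S:=\sum_j\mathbb E\,v_jv_j^T\preceq\gamma I$. Adjoin deterministic vectors of squared length at most $\delta$ whose outer products sum to $\gamma I-S$, and rescale. The Fact then gives an outcome with

$$
\sum_jv_jv_j^T\preceq S+\bigl(2\sqrt{\gamma\delta}+\delta\bigr)I. \tag{1}
$$

## 3 The ASI–ART Algorithm

The specialization of the ASI algorithm to hyperplanes is as follows.

> **Algorithm 1 (ASI–ART).** Choose $x^0$, a step size $\lambda>0$, and a control. For $k\ge0$ set
> $$\hat x^k:=x^k+\sum_{j\in D_k}u_ja_{i_j},\qquad u_k:=\lambda\bigl(\langle a_{i_k},\hat x^k\rangle-b_{i_k}\bigr),\qquad x^{k+1}:=x^k-u_ka_{i_k}.$$

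In the first delay model, $\hat x^k$ is the earlier iterate $x^{k-d_k}$, or $x^0$ if $k<d_k$. In the second, $\hat x^k$ is the vector held by the master when job $k$ is dispatched, and $x^k$ is a virtual iterate in the sense of [14]. Our estimates apply to both vectors.

Before turning to the analysis, we explain what is required of the control. Put

$$
z^k:=x^k-x^*,\qquad r_k:=\langle a_{i_k},z^k\rangle,\qquad \eta_k:=\langle a_{i_k},x^*\rangle-b_{i_k}.
$$

Then

$$
u=\lambda(r+Eu+\eta),\qquad \|z^{k+1}\|^2=\|z^k\|^2-2u_kr_k+u_k^2. \tag{2}
$$

Delays enter only through $E$, and they cannot destabilize the iteration if $\lambda\|E\|$ is small. The bound $\|E\|\le\tau$ holds for every control and leads to the step size in [8]. To improve on it, we need nearby rows to be almost orthogonal.

Stability alone does not give a good rate, because the iterates could move so that each residual $r_k$ is small at the moment it is examined. We therefore also need the residuals and updates to bound $\mu\sum_k\|z^k\|^2$ from above, for every possible sequence of updates.

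## 4 Mathematical Analysis of the ASI–ART Algorithm

The control is built in two stages. Lemmas 1–3 choose a sequence of blocks, each with about $s$ rows. Lemma 4 orders the rows within the blocks. Lemma 5 and Proposition 1 then establish the two properties just described, and Theorem 1 follows.

We begin with two consequences of (1). A *selector* for a family of disjoint groups is a set consisting of one element from each group.

**Lemma 1.**

(a) *Let $\{w_e\}$ be a finite family with $\|w_e\|^2\le\delta$ and $\|\sum_ew_ew_e^T\|\le\gamma$. Then some index set $J$ satisfies*
$$
\Bigl\|\sum_{e\in J}w_ew_e^T-\tfrac12\sum_ew_ew_e^T\Bigr\|\le\sqrt{2\gamma\delta}+\delta.
$$

(b) *Let $H$ be symmetric with zero diagonal, and let $\nu\ge4$ be an integer. Any family of disjoint groups of $\nu^2$ indices each has a selector $J$ with $\|H_J\|\le4\|H\|/\sqrt\nu$.*

*Proof.* (a) Apply (1) to independent vectors that equal $\sqrt2(w_e,0)$ or $\sqrt2(0,w_e)$ with equal probability. Let $J$ be the set on which the first alternative occurs. The two diagonal blocks of (1) give the upper and the lower bound.

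(b) We may assume $\|H\|=1$. Then $I+H$ is the Gram matrix of unit vectors $w_e$ with $\sum_e w_ew_e^T\preceq2I$. Split every group into $\nu$ subgroups of size $\nu$, and choose one vector uniformly from each subgroup. By (1), with $\gamma=2/\nu$ and $\delta=1$, some choice $J'$ satisfies

$$
\lambda_{\max}(H_{J'})\le2\sqrt{2/\nu}+2/\nu\le4/\sqrt\nu.
$$

Each group has $\nu$ elements in $J'$. Repeat the argument with these elements and the matrix $I-H_{J'}$. The resulting selector satisfies both one-sided bounds. ∎

Fix $\beta:=10^8$. The next lemma thins several families of vectors at once, together with a matrix that need not be symmetric. Applied to a triangular matrix, it avoids the logarithmic loss usually caused by triangular truncation.

**Lemma 2.** *Let $q$ be a power of two and $\Omega$ a finite set. For $l\in[4]$, let $\{v_e^l\}_{e\in\Omega}$ be vectors of length at most one, and put $S^l(J):=\sum_{e\in J}v_e^l(v_e^l)^T$. Let $F$ be an $\Omega\times\Omega$ matrix. Suppose*

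$$
\|S^l(\Omega)\|\le\beta q,\qquad \|F\|\le\beta q,\qquad |F_{ee'}|\le|\langle v_e^1,v_{e'}^1\rangle|.
$$

*Then there is $J\subseteq\Omega$ such that $\|F_J\|\le2\beta$ and $\|S^l(J)-S^l(\Omega)/q\|\le\beta/2$ for all $l$.*

*Proof.* Put $N_j:=\beta q2^{-j}$. We construct sets $\Omega=J_0\supseteq J_1\supseteq\cdots$, for $j\le\log_2q$, such that

$$
\|S^l(J_j)\|\le2N_j,\qquad \|F_{J_j}\|\le2N_j. \tag{3}
$$

Suppose $J_j$ has been constructed, and write $N=N_j$. The Gram matrix $\Gamma$ of $\{v_e^1\}_{e\in J_j}$ satisfies $\Gamma^2\preceq2N\Gamma$, and its diagonal entries are at most one. Hence each row of $\Gamma$ has squared length at most $2N$. The same is then true of each row and each column of $F_{J_j}$.

Take a singular value decomposition $F_{J_j}=\sum_h\varsigma_h\,y_h\tilde y_h^T$. Let $p_e$ and $\tilde p_e$ be the vectors with coordinates $\sqrt{\varsigma_h}\,y_h(e)$ and $\sqrt{\varsigma_h}\,\tilde y_h(e)$, where $h$ ranges over the indices with $\varsigma_h>N^{2/3}$. Then

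$$
\|p_e\|^2\le N^{-2/3}\sum_h\varsigma_h^2\,y_h(e)^2\le2N^{1/3},\qquad \Bigl\|\sum_ep_ep_e^T\Bigr\|\le\|F_{J_j}\|,
$$

and likewise for $\tilde p_e$. Moreover, $F_{J_j}$ differs from the matrix $(\langle p_e,\tilde p_{e'}\rangle)$ by at most $N^{2/3}$ in norm.

Apply Lemma 1(a) to $w_e:=(v_e^1,\dots,v_e^4,p_e,\tilde p_e)$, with $\delta=8N^{1/3}$ and $\gamma=12N$. We obtain a set $J_{j+1}$ with discrepancy at most $22N^{2/3}$. Passing to diagonal blocks gives

$$
\|S^l(J_{j+1})-\tfrac12S^l(J_j)\|\le22N^{2/3}.
$$

It also shows that the sums of $p_ep_e^T$ and of $\tilde p_e\tilde p_e^T$ over $J_{j+1}$ have norm at most $\frac12\|F_{J_j}\|+22N^{2/3}$. Consequently,

$$
\|F_{J_{j+1}}\|\le\tfrac12\|F_{J_j}\|+23N^{2/3}.
$$

Thus one step changes $S^l(J_j)/N_j$, and increases $\|F_{J_j}\|/N_j$, by at most $46N_j^{-1/3}$. The sum of these errors over $j<\log_2q$ is at most $200\beta^{-1/3}\le1/2$. This preserves (3), and the last set has the asserted properties. ∎

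We now choose the blocks. For $B_t\subseteq[m]$, let $A_t$ be the corresponding row submatrix of $A$.

**Lemma 3.** *There are integers $Q\geq1$ and $3\le T\le6\beta/(s\mu)$, and blocks $B_0,\dots,B_{QT-1}\subseteq[m]$, divided into $Q$ segments of $T$ consecutive blocks, with the following properties.*

(i) *Each row belongs to at least one and at most $6\beta$ blocks. These counts differ by a factor of at most three.*

(ii) *For all $t$, we have $\|A_t\|^2\le\beta$ and $|B_t|\le2\beta s$. If $s\ge2\beta$, then also $|B_t|\ge s/4$.*

(iii) *If vectors $X_t$ and $U_t$ satisfy $X_{t+1}=X_t-A_t^TU_t$ along a segment, then, summing over that segment,*

$$
s\mu\sum_t\|X_t\|^2\le C\sum_t\bigl(\|A_tX_t\|^2+\|U_t\|^2\bigr).
$$

*Proof.* Let $q$ be the power of two with $\sigma_{\max}^2\le q<2\sigma_{\max}^2$. Put

$$
\Sigma:=A^TA/q,\qquad R:=I-\Sigma,\qquad \ell:=\max_ia_i^T\Sigma^{-1}a_i.
$$

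Then $s/2<m/q\le s$ and $(s\mu/2)I\preceq\Sigma\preceq I$. Also $1\le\ell\le\min\{q,2/(s\mu)\}$. Set

$$
T:=\lceil2\beta\ell\rceil\le3\beta\ell,\qquad Q:=\lceil\beta q/T\rceil,
$$

so that $\beta q\le QT\le4\beta q$. We apply Lemma 2 on $\Omega:=\{0,\dots,QT-1\}\times[m]$ with the following data.

*The first family and the matrix $F$.* For $t,t'$ in the same segment, define

$$
\Gamma_{(t,i),(t',i')}:=a_i^TR^{|t-t'|}a_{i'},
$$

and let all other entries be zero. Let $F$ retain the entries of $\Gamma$ with $t>t'$.

Factor out $A\Sigma^{-1/2}$, which has norm $\sqrt q$, on the left, and its transpose on the right. What remains decouples over the eigenvalues $\rho\in(0,1]$ of $\Sigma$ into the Toeplitz matrices $(\rho(1-\rho)^{|t-t'|})$. These are positive semidefinite with row sums at most two, and their strictly lower triangular parts have row and column sums at most one. Hence $0\preceq\Gamma\preceq2qI$ and $\|F\|\le q$. Since $\Gamma$ has unit diagonal, it is the Gram matrix of unit vectors $v_e^1$.

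*The second family.* For sequences $f=(f_t)$ on a segment, use the squared Hilbert norm

$$
\mathcal E(f):=\sum_t\|f_t\|_\Sigma^2+4\beta^2\sum_t\|f_{t+1}-f_t\|_{\Sigma^{-1}}^2,
$$

where the second sum runs over consecutive indices in the segment. A scalar sequence $\varphi$ of length $T$, with difference sequence $\varphi'$, satisfies

$$
\varphi_t^2\le\frac{\|\varphi\|^2}{T}+2\|\varphi\|\|\varphi'\|
\le\Bigl(\frac1{T\rho}+\frac1{2\beta}\Bigr)\Bigl(\rho\|\varphi\|^2+\frac{4\beta^2}{\rho}\|\varphi'\|^2\Bigr).
$$

Apply this in an eigenbasis of $\Sigma$. The Cauchy–Schwarz inequality gives

$$
\langle a_i,f_t\rangle^2\le\Bigl(\frac\ell T+\frac1{2\beta}\Bigr)\mathcal E(f)\le\frac{\mathcal E(f)}\beta .
$$

Let $v^2_{(t,i)}$ represent the functional $f\mapsto\sqrt\beta\langle a_i,f_t\rangle$ in the orthogonal sum of these $Q$ Hilbert spaces. It has length at most one. The quadratic form of $S^2(\Omega)$ is $\beta q\sum_t\|f_t\|_\Sigma^2$, so $\|S^2(\Omega)\|\le\beta q$.

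*The remaining families.* With $\mathbf e_i$ and $\mathbf e_t$ denoting coordinate vectors, put

$$
v^3_{(t,i)}:=\sqrt{\beta q/(QT)}\;\mathbf e_i,\qquad v^4_{(t,i)}:=\min\{1,\sqrt{\beta q/m}\}\,\mathbf e_t.
$$

Then $S^3(\Omega)=\beta qI$ and $S^4(\Omega)=\min\{m,\beta q\}I$.

Let $J$ be given by Lemma 2, and set $B_t:=\{i:(t,i)\in J\}$. The third family shows that each row belongs to between $QT/(2q)$ and $3QT/(2q)$ blocks. This proves (i).

The fourth family shows that $|B_t|\in[m/(2q),3m/(2q)]$ if $m/q\ge\beta$, and that $|B_t|\le2\beta$ otherwise. The first family gives $\|\Gamma_J\|\le2+\beta/2\le\beta$. Since $A_tA_t^T$ is a diagonal block of $\Gamma_J$, (ii) follows.

The second family gives, on each segment,

$$
\sum_t\|f_t\|_\Sigma^2\le\sum_t\|A_tf_t\|^2+\tfrac12\mathcal E(f),
$$

and therefore

$$
\sum_t\|f_t\|_\Sigma^2\le2\sum_t\|A_tf_t\|^2+4\beta^2\sum_t\|f_{t+1}-f_t\|_{\Sigma^{-1}}^2. \tag{4}
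$$

To prove (iii), number the blocks of the segment from $0$ to $T-1$. We split $X_t$ into a part $h_t$ generated by recent updates and a slowly varying part $f_t$. Define

$$
h_0:=0,\qquad g_t:=h_t-A_t^TU_t,\qquad h_{t+1}:=Rg_t,\qquad f_t:=X_t-h_t.
$$

Extend $U=(U_t)$ by zero outside the segment. Then

$$
A_th_t=-(F_JU)_t,\qquad f_{t+1}-f_t=\Sigma g_t.
$$

Since $I-R^2\succeq\Sigma$ and $h_0=0$,

$$
\sum_t\|g_t\|_\Sigma^2\le\sum_t\bigl(\|g_t\|^2-\|h_{t+1}\|^2\bigr)
\le\sum_t\bigl(\|g_t\|^2-\|h_t\|^2\bigr)=U^T\Gamma_JU\le\beta\|U\|^2.
$$

The left side bounds both $\sum_t\|h_t\|_\Sigma^2$ and $\sum_t\|f_{t+1}-f_t\|_{\Sigma^{-1}}^2$. In addition, $A_tf_t=A_tX_t+(F_JU)_t$ and $\|F_J\|\le2\beta$. Substituting into (4) and using $X_t=f_t+h_t$ yields

$$
\sum_t\|X_t\|_\Sigma^2\le C\sum_t\bigl(\|A_tX_t\|^2+\|U_t\|^2\bigr).
$$

As $\Sigma\succeq(s\mu/2)I$, this proves (iii). ∎

We form a control by listing the blocks in succession and repeating the list. The order inside each block is still free. The next lemma uses this freedom to control every window, including those that cross a block boundary. Define

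$$
\omega(N):=(N/s)^{1/10}+N/s.
$$

**Lemma 4.** *The blocks can be ordered internally so that, for every window $W$ of length $N$ in the periodic control,*

$$
\|G_W-I\|\le C\omega(N). \tag{5}
$$

*The strictly lower triangular part of $G_W$ then also has norm at most $C\omega(N)$.*

*Proof.* If $s<2\beta$, any order satisfies (5), because $\|G_W-I\|\le N\le2\beta N/s$. Assume $s\ge2\beta$.

Regard the occurrences of rows in one period as distinct elements, and write $a_e$ for the row of the element $e$. We construct successively finer partitions of these elements into cyclically ordered *cells*. At level $j$, let $H^j$ have the entry $\langle a_e,a_{e'}\rangle$ if $e\ne e'$ lie in equal or adjacent cells, and zero otherwise. We maintain

$$
\|H^j\|\le3\beta\,2^{-20j},\qquad \text{every cell has at least }\lfloor2^{-200j}s/4\rfloor\text{ elements}. \tag{6}
$$

At level zero, the cells are the blocks, and (6) follows from Lemma 3(ii).

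Let $\nu:=2^{50}$ and $p:=\nu^2$. Give each cell $p$ ordered children, which are to be filled with its elements. The children of all cells inherit a cyclic order. A pair $(e,\kappa)$ with $\kappa\in[p]$ represents the placement of $e$ in the $\kappa$-th child of its cell.

Define a matrix on such pairs. Its entry is $H^j_{ee'}$ if the two children are equal or adjacent, and zero otherwise. This matrix is cyclically block tridiagonal, and its nonzero blocks are submatrices of $H^j$. Its norm is therefore at most $3\|H^j\|$. Now duplicate every pair, obtaining triples $(e,\kappa,1)$ and $(e,\kappa,2)$ with the same entries. The resulting matrix $\tilde H$ has zero diagonal and norm at most $6\|H^j\|$.

Form disjoint groups of size $p$ of two kinds.

1. For each element $e$, take the group $\{(e,\kappa,1):\kappa\in[p]\}$.
2. In each cell $\mathcal C$, allot $\lfloor|\mathcal C|/p^2\rfloor$ sets of $p$ elements to each child, with all these sets disjoint. For a set $Y$ allotted to the child $\kappa$, take the group $\{(e,\kappa,2):e\in Y\}$.

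Lemma 1(b) gives a selector on which $\tilde H$ has norm at most $24\cdot2^{-25}\|H^j\|\le2^{-20}\|H^j\|$. Place each element according to its selected triple of the second kind if it has one, and according to its triple of the first kind otherwise. Every child receives at least $\lfloor|\mathcal C|/p^2\rfloor$ elements.

Adjacent children have equal or adjacent parents. Hence $H^{j+1}$ is a principal submatrix of the selected part of $\tilde H$, and (6) holds at level $j+1$. Continue up to the last level with $2^{-200j}s/4\ge1$, and order each final cell arbitrarily.

If $N\le s/4$, take the largest $j$ with $2^{-200j}s/4\ge N$. The window lies in at most two adjacent cells of level $j$, so

$$
\|G_W-I\|\le\|H^j\|\le C(N/s)^{1/10}.
$$

If $N>s/4$, the window meets at most $12N/s$ blocks, so $\|G_W\|\le12\beta N/s$. This proves (5).

Finally, bisect $W$ repeatedly. Its strictly lower triangular part is a sum, over $1\le j\le\lceil\log_2N\rceil$, of block diagonal matrices. The blocks in the $j$-th term are off-diagonal submatrices of windows of length at most $2^j$. The total norm is at most $C\sum_j\omega(2^j)\le C\omega(N)$. ∎

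From now on in this section, the control is the one given by Lemmas 3 and 4. We next bound all of its delay matrices at once. Define

$$
\Phi(\tau):=\frac\tau s+\Bigl[\Bigl(\frac\tau s\Bigr)^{1/10}+\Bigl(\frac\tau s\Bigr)^{1/2}\Bigr]\log(2s).
$$

**Lemma 5.** *If the delays are bounded by $\tau$, then $\|E\|\le C\Phi(\tau)$.*

*Proof.* We first recall the Rademacher–Menshov argument (cf. [12]). Let $M$ have at most $N$ columns, and let $M'$ retain an arbitrary interval of entries in each row of $M$. Then

$$
\|M'\|\le2(2+\log_2N)\|M\|. \tag{7}
$$

Indeed, an interval is a difference of two initial intervals. An initial interval is a disjoint union of dyadic intervals, at most one of each length. For a fixed length, the retained entries form submatrices with disjoint rows and disjoint columns, so together they have norm at most $\|M\|$. There are at most $2+\log_2N$ lengths.

Assume $\tau\ge1$, since otherwise $E=0$. Replacing $E$ by its transpose in the second delay model, we may assume that row $k$ of $E$ retains the entries of $G$ on an interval contained in $[k-\tau,k+\tau]\setminus\{k\}$.

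If $\tau\le s$, partition the indices into windows of length $\tau$. Then $E$ is block tridiagonal. Each nonzero block arises, as in (7), from a submatrix of some $G_W-I$ with $|W|\le2\tau$. Thus $\|E\|\le C\omega(2\tau)\log(2s)\le C\Phi(\tau)$.

If $\tau>s$, use windows of length $\lceil s\rceil$. By (5), the Gram matrix of each window has norm at most $C$, and hence so does every block of $G$. At most $C\tau/s$ block diagonals of $E$ are nonzero.

Write $E=E^1+E^2$, where $E^1$ consists, in each row, of the windows that are retained completely. Each block of $E^1$ is a block of $G$ with some rows set to zero. Hence $\|E^1\|\le C\tau/s$.

Each row of $E^2$ meets at most two windows, and each block $E^2_{WW'}$ has norm at most $C\log(2s)$ by (7). For any vector $y$, with restrictions $y_{W'}$ to the windows, we obtain

$$
\|E^2y\|^2\le2\sum_{W,W'}\|E^2_{WW'}y_{W'}\|^2\le C\,\frac\tau s\log^2(2s)\,\|y\|^2.
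$$

The two bounds together prove the lemma. ∎

The following proposition is the second property announced in Section 3. It places no condition on the updates, so it applies regardless of the delays.

**Proposition 1.** *Let $\mathcal S$ be the window occupied by one segment, in any period. Then $|\mathcal S|\le12\beta^2/\mu$. If $z^{k+1}=z^k-u_ka_{i_k}$ with arbitrary scalars $u_k$, and $r_k=\langle a_{i_k},z^k\rangle$, then*

$$
\mu\sum_{k\in\mathcal S}\|z^k\|^2\le C\sum_{k\in\mathcal S}(r_k^2+u_k^2).
$$

*Proof.* The bound on $|\mathcal S|$ follows from $|B_t|\le2\beta s$ and $T\le6\beta/(s\mu)$.

Let $X_t$ be the value of $z^k$ at the start of block $t$. Let $U_t$ and $\mathbf r_t$ collect the numbers $u_k$ and $r_k$ in that block. Then

$$
X_{t+1}=X_t-A_t^TU_t,\qquad A_tX_t=\mathbf r_t+L_tU_t,
$$

where $L_t$ is the strictly lower triangular part of the Gram matrix of the block. Lemma 4 gives $\|L_t\|\le C$. By Lemma 3(iii),

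$$
s\mu\sum_t\|X_t\|^2\le C\sum_{k\in\mathcal S}(r_k^2+u_k^2).
$$

Each of the at most $2\beta s$ indices $k$ in block $t$ satisfies $\|z^k\|^2\le2\|X_t\|^2+2\beta\|U_t\|^2$. Summing these inequalities and using $s\mu\le1$ completes the proof. ∎

We are now in a position to prove the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Every matrix $A$ with $m$ unit rows has a periodic, almost cyclic control of period at most $Cm$ such that, whenever*

$$
0<\lambda\le1\qquad\text{and}\qquad\lambda\,\Phi(\tau)\le c, \tag{8}
$$

*Algorithm 1 satisfies*

$$
\|x^k-x^*\|\le Ce^{-c\lambda\mu k}\|x^0-x^*\|+C\bigl(\sqrt\lambda+\sigma_{\min}^{-1}\bigr)\|Ax^*-b\| \tag{9}
$$

*for all $k$, all $b$, all $x^0$, and all delays bounded by $\tau$. The same estimate holds for $\hat x^k$.*

*In particular, for a sufficiently small absolute constant $c'>0$, one may take $\lambda=1$ if $\tau\le c's/\log^{10}(2s)$, and $\lambda=c's/\tau$ if $\tau\ge s\log^2(2s)$.*

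*Proof.* The statements about the period follow from Lemma 3(i). By Lemma 5, we can choose $c$ so that (8) implies

$$
\lambda\|E\|\le\tfrac14,\qquad \lambda\tau\le s. \tag{10}
$$

Set $u_j:=0$ for $j<0$, and define

$$
V_k:=\|z^k\|^2+\frac1\lambda\sum_{j=k-\tau}^{k-1}u_j^2.
$$

Fix $k_0\le k_1$. Let $u'$, $r'$, and $\eta'$ be restrictions to $[k_0,k_1)$, and let $u''$ be the restriction of $u$ to $[k_0-\tau,k_0)$. Put $M:=V_{k_0}+8\lambda\|\eta'\|^2$. By (2),

$$
r'=u'/\lambda-E'u'-g,\qquad g:=\eta'+E''u'',
$$

where $E'$ and $E''$ are submatrices of $E$. From (10),

$$
4\lambda\|g\|^2\le8\lambda\|\eta'\|^2+\frac{\|u''\|^2}{2\lambda}\le M-\|z^{k_0}\|^2.
$$

Summing the second identity in (2) and using $\lambda\le1$, we find

$$
\|z^{k_1}\|^2\le\|z^{k_0}\|^2-\frac{\|u'\|^2}{2\lambda}+2\|u'\|\|g\|\le M-\frac{\|u'\|^2}{4\lambda}.
$$

It follows that

$$
\|u'\|^2\le4\lambda M,\qquad \lambda\|r'\|^2\le9M,\qquad V_{k_1}\le5M. \tag{11}
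$$

Now take $k_1=k_0+N$ with $N:=\lceil C_0/(\lambda\mu)\rceil$, where $C_0\ge48\beta^2$ is an absolute constant chosen below. The complete segments inside $[k_0,k_1)$ cover a set $\mathcal I$ of at least $N/2$ indices. Proposition 1 and (11) give

$$
\sum_{k\in\mathcal I}V_k\le\frac C\mu\bigl(\|r'\|^2+\|u'\|^2\bigr)+\frac\tau\lambda\bigl(\|u'\|^2+\|u''\|^2\bigr)\le\frac{CM}{\lambda\mu}.
$$

In the last step we used $\tau\le s/\lambda\le1/(\lambda\mu)$. If $C_0$ is large enough, some $k\in\mathcal I$ therefore has $V_k\le M/10$. Applying the last inequality of (11) from $k$ to $k_1$ yields

$$
V_{k_0+N}\le\tfrac12V_{k_0}+44\lambda\|\eta'\|^2. \tag{12}
$$

A window of length at most $N$ meets at most $N/m+2$ periods, and each row occurs at most $6\beta$ times per period. On any such window,

$$
\lambda\|\eta'\|^2\le C\bigl(\lambda+\sigma_{\min}^{-2}\bigr)\|Ax^*-b\|^2.
$$

Iterate (12) from $V_0=\|z^0\|^2$, and use (11) between multiples of $N$. This gives

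$$
V_k\le C\,2^{-k/N}\|z^0\|^2+C\bigl(\lambda+\sigma_{\min}^{-2}\bigr)\|Ax^*-b\|^2,
$$

which proves (9). By (5) and (10), we also have $\|\hat x^k-x^k\|^2\le C(1+\tau/s)\lambda V_k\le CV_k$. The two particular choices of $\lambda$ follow from the definition of $\Phi$. ∎

**Remark 1.** The logarithm in $\Phi$ comes from letting every job read a different iterate. Suppose, in the first delay model, that $\tau\le s$ and that any $\tau$ consecutive jobs read at most $\kappa$ distinct iterates. This holds with bounded $\kappa$ if the master publishes its iterate only once every $\lceil\tau/2\rceil$ updates.

On each such group of rows, $E$ equals part of the strictly lower triangular part of some $G_W$, with $|W|\le2\tau$, minus at most $\kappa$ submatrices of $G_W-I$. Lemma 4 gives $\|E\|\le C\kappa(\tau/s)^{1/10}$. The proof of Theorem 1 uses (8) only through (10) and $\lambda\le1$. Hence (9) holds with $\lambda=1$ for all $\tau\le cs/\kappa^{10}$, with no logarithmic loss.

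## 5 Application to Other Row-Action Methods

### 5.1 Gauss–Seidel Iterations

Let $B\in\mathbb R^{m\times m}$ be positive semidefinite with unit diagonal, and suppose $By^*=b$. The asynchronous Gauss–Seidel iteration is

$$
y^{k+1}:=y^k-\lambda\bigl((B\hat y^k)_{i_k}-b_{i_k}\bigr)\mathbf e_{i_k},
$$

where $\hat y^k$ omits the updates in $D_k$.

**Corollary 1.** *Put $s=m/\|B\|$, and let $m\mu$ be the smallest positive eigenvalue of $B$. There is a control of period at most $Cm$ such that, under (8) and for all delays bounded by $\tau$,*

$$
\|y^k-y^*\|_B\le Ce^{-c\lambda\mu k}\|y^0-y^*\|_B.
$$

*Proof.* Factor $B=AA^T$. The vectors $x^k:=A^Ty^k$ follow Algorithm 1, and $\|x^k-x^*\|=\|y^k-y^*\|_B$. Apply Theorem 1. ∎

For matrices of bounded norm, the unrelaxed iteration thus has linear speedup for delays up to order $m/\log^{10}(2m)$. No diagonal dominance or sparsity is required.

### 5.2 Linear Inequalities and ART3

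Let $I_1,\dots,I_m$ be closed intervals, possibly unbounded, and suppose that

$$
\mathcal F:=\{x:\langle a_i,x\rangle\in I_i\text{ for all }i\in[m]\}
$$

is nonempty. Let $\phi_i:\mathbb R\to\mathbb R$ be continuous, have zero set $I_i$, and satisfy

$$
\phi_i(t)(t-t^*)\ge\tfrac12\phi_i(t)^2\qquad\text{for all }t\in\mathbb R,\ t^*\in I_i. \tag{13}
$$

In Algorithm 1, replace the definition of $u_k$ by $u_k:=\lambda\phi_{i_k}(\langle a_{i_k},\hat x^k\rangle)$.

Projections onto half-spaces and slabs have this form, and so does Herman's ART3 [9]. For an interval with midpoint $t_0$ and half-width $h$, ART3 uses the function $\phi$ with the sign of $t-t_0$ and with

$$
|\phi(t)|=\min\bigl\{2\max\{|t-t_0|-h,\,0\},\ |t-t_0|\bigr\}.
$$

This is at most twice the distance from $t$ to the interval, so (13) holds.

**Theorem 2.** *Let the control be almost cyclic and the delays bounded by $\tau$. If $\lambda(1+2\|E\|)<1$, then $x^k$ converges to a point of $\mathcal F$. This condition holds for every almost cyclic control if $\lambda<1/(2\tau+1)$. For the control of Theorem 1, it holds if $\lambda\le1/2$ and (8) is satisfied.*

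*Proof.* Let $\bar x\in\mathcal F$. By (13), $2u_k\langle a_{i_k},\hat x^k-\bar x\rangle\ge u_k^2/\lambda$. With $u'$ and $u''$ as in the proof of Theorem 1, summation gives

$$
\|x^{k_1}-\bar x\|^2\le\|x^{k_0}-\bar x\|^2-\Bigl(\frac1\lambda-1-2\|E\|\Bigr)\|u'\|^2+2\|E\|\,\|u'\|\,\|u''\|. \tag{14}
$$

Taking $k_0=0$ shows that the iterates are bounded and that $\sum_ku_k^2<\infty$. Hence $x^{k+1}-x^k\to0$ and $\hat x^k-x^k\to0$.

Almost cyclicality and the continuity of the $\phi_i$ imply that every cluster point lies in $\mathcal F$. Take $\bar x$ to be such a point, and let $k_0\to\infty$ in (14) along a subsequence converging to it. The last term tends to zero uniformly in $k_1$, so the whole sequence converges to $\bar x$.

The last two assertions follow from (10) and from $\|E\|\le\tau$. The latter holds because $E$ has at most $\tau$ nonzero entries in each row and column, each of modulus at most one. ∎

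In particular, ART3 can be used in the ASI framework, as conjectured in [8]. With the control of Theorem 1 and $\lambda=1/2$, it converges for all delays up to $c's/\log^{10}(2s)$.

## 6 Limiting Examples

In this section the system is consistent. A *batch* is a window whose jobs all read the iterate at its start. In both delay models, the indices may be divided into batches of length at most $\tau$ and stretches without delay.

### 6.1 The Control Must Be Chosen

Let $A$ consist of the $n$ coordinate vectors, each repeated $\tau$ times consecutively, and use the cyclic control. Here $s=n$. If each group of equal rows is a batch, one sweep multiplies the error by $1-\lambda\tau$. Convergence therefore requires $\lambda<2/\tau$, however large the stable rank is.

### 6.2 The Stable Rank Is the Threshold

**Proposition 2.** *Let $A$ be any matrix with unit rows, and let $\tau\ge1$.*

(a) *For every control, every $\lambda\le1/2$, and every $x^0$, there are delays bounded by $\tau$ such that $\|x^{j\tau}-x^*\|\ge10^{-j}\|x^0-x^*\|$ for all $j$.*

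(b) *Suppose the control has period $P\le\tau$ and uses each row at least $\alpha P/m$ times per period, where $\alpha>0$. If $\lambda\tau>4s/\alpha$, then the iterates are unbounded for some $x^0$ and some delays bounded by $\tau$.*

*Proof.* (a) Consider $\tau$ consecutive steps that start from an error $z$, normalized so that $\|z\|=1$. Put $v_k:=\langle a_{i_k},z\rangle$. Running the steps as a batch produces an error $z'$ with

$$
\langle z,z'\rangle=1-\lambda\|v\|^2.
$$

Running them without delay produces residuals $r$ and an error $z''$ with

$$
\langle z,z''\rangle=1-\lambda\langle r,v\rangle,\qquad \lambda(2-\lambda)\|r\|^2\le1.
$$

If both $z'$ and $z''$ had norm less than $1/10$, then

$$
0.9<\lambda\langle r,v\rangle\le\sqrt{1.1/1.5}<0.9,
$$

which is impossible. In each successive window, choose the alternative that leaves the larger error.

(b) Use batches of length $N:=P\lfloor\tau/P\rfloor\ge\tau/2$. Each batch multiplies the error by the same symmetric matrix $I-\lambda\sum_{k<N}a_{i_k}a_{i_k}^T$. This matrix has an eigenvalue at most $1-\lambda N\alpha/s<-1$. ∎

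If $\sigma_{\max}/\sigma_{\min}$ is bounded, then $\mu$ has order $1/s$. Part (a) shows that, with $\lambda\le1/2$, no control can maintain the rate $c\mu$ once $\tau$ exceeds a constant multiple of $s$. For these matrices, it also shows that the rate of order $1/\tau$, which Theorem 1 gives for $\tau\ge s\log^2(2s)$, is optimal.

Part (b) applies to every matrix. It shows that the step size $s/\tau$ has the best possible order for balanced controls once the delay exceeds the period. The control of Theorem 1 is balanced in this sense, with $\alpha=1/3$.

## 7 Conclusion

We have shown that a fixed almost cyclic control gives ASI–ART the rate of sequential randomized Kaczmarz under worst-case delays, up to nearly the stable rank of the matrix. The same control serves all right-hand sides and all step sizes satisfying (8), and it keeps the error bounded for inconsistent data.

Three questions remain open. First, we do not know whether the logarithmic factor near $\tau=s$ is necessary for unrestricted delay sequences; Remark 1 removes it when iterates are published at coarse intervals. Second, a practical construction would need much smaller constants. Signings as in Lemma 1(a) can now be computed in polynomial time, with a larger constant [7, 11, 16], but we have not addressed the cost of the selectors in Lemma 1(b). Third, our proof treats single rows, and an analogue for block operators such as those of DROP in [8] would be of interest.
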